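# Output-Sensitive Algorithms and Lower Bounds for Strictly Convex Quadratic Multicriteria Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the efficient set of a linearly constrained problem with a fixed number of strictly convex quadratic criteria can be computed in time polynomial in the size of the input and of the set itself. This is possible if the Hessians are proportional. Otherwise, it is coNP-hard even to decide whether the efficient set is a given line segment, already for two separable criteria and totally unimodular constraints. For flow constraints on a network with $n$ arcs, we give an algorithm that is output-polynomial up to a factor $n^{O(\log n)}$. Under the Exponential Time Hypothesis, this exponent is optimal up to a constant factor. Under the same hypothesis, our construction shows that the quasi-polynomial running time known for mean–standard deviation shortest paths is optimal in the same sense.

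## 1 Introduction

When several objective functions compete, the answer to an optimization problem is a set. It consists of the *efficient* points, at which no criterion can be improved without worsening another one. For strictly convex quadratic criteria and linear constraints, this set is made up of finitely many rational pieces. Parametric quadratic programs can have exponentially many pieces [10], so it is natural to ask for a method that is fast whenever there are few. In this paper we study when such a method exists.

Problems of this type arise in portfolio selection [16] and power plant operation [13]. Exact methods that pass from one active set to another are developed in [16, 11, 18, 1]. Heermann, Weyers & Fliege [13] instead approximate the efficient set by refining a set of weights adaptively and warm-starting an interior-point method; see also [9].

Running times polynomial in the output are known in two neighboring settings. For a fixed number of linear criteria, the nondominated extreme points can be listed in such time [5]. For parametric complementarity problems with a constant sufficient matrix, the same holds for the pieces of a lexicographically perturbed problem [7]. In the setting of [13], however, a change of weights also changes the Hessian. This turns out to be decisive.

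Let $L$ be the length of the input, $n$ the number of variables, and $S$ the number of different supports of efficient points. Section 2.3 explains why $S$ measures the size of the efficient set. For a fixed number of strictly convex quadratic criteria, we prove the following.

1. If the Hessians are proportional, or if all efficient points are nondegenerate, the efficient set can be computed in time polynomial in $L$ and $S$ (Theorem 6).
2. In general this is impossible unless P = NP, even for two criteria and $S=1$. The reduction works with *any* two nonproportional positive definite Hessians of sufficiently large order (Theorem 8).
3. For network flow constraints, time $n^{O(\log n)}\operatorname{poly}(L,S)$ suffices (Theorem 6). Under the Exponential Time Hypothesis (ETH), time $n^{o(\log n)}\operatorname{poly}(L,S)$ does not, even for two separable criteria with second derivatives in $\{1,2\}$ (Theorem 11).

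The last lower bound is the main result. It has two further consequences under ETH. First, an adaptive method that approximates efficient sets by polygonal lines to accuracy $\delta$ must spend a power of $1/\delta$ even on some instances whose efficient set is a straight segment. Second, the $n^{O(\log n)}$ bound of Nikolova, Kelner, Brand & Mitzenmacher [21] for stochastic shortest paths cannot be improved to $n^{o(\log n)}$. Whether that problem is solvable in polynomial time was left open in [21].

The paper is organized as follows. Section 2 states the problem and fixes what it means to compute the efficient set. Section 3 contains the algorithm and all upper bounds. Section 4 shows what goes wrong for nonproportional Hessians. Section 5, the main part, constructs the hard networks, and Section 6 derives the two consequences.

## 2 The Efficient Set and Its Size

### 2.1 The Problem

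Consider the criteria
$$f_i(x)=\tfrac12x^TQ_ix+c_i^Tx,\qquad i=1,\dots,p,$$
with symmetric matrices $Q_i$, on the polyhedron
$$G:=\{x\in\mathbb R^n\mid Ax=b,\ x\ge0\}.$$
All data are rational, with total encoding length $L$, and running times count bit operations. Three assumptions hold throughout.

1. The set $G$ is nonempty.
2. The number $p\ge2$ is fixed. Constants and exponents may depend on it.
3. The matrix $Q_1$ is positive definite, and every other $Q_i$ is positive definite or zero.

Thus linear criteria are allowed next to the strictly convex ones. We call the Hessians *proportional* if $Q_i=a_iQ_1$ with scalars $a_i\ge0$.

A point $x\in G$ is *efficient* if there is no $x'\in G$ with $f_i(x')\le f_i(x)$ for all $i$ and strict inequality for some $i$. The set of these points is denoted by $E\subseteq\mathbb R^n$.

### 2.2 Scalarization

Put $Q(\omega):=\sum_i\omega_iQ_i$, $c(\omega):=\sum_i\omega_ic_i$, and
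$$Z:=\Big\{\omega\in\mathbb R^p\ \Big|\ \omega\ge0,\ \sum_i\omega_i=1,\ Q(\omega)\ne0\Big\}.$$
By eliminating $\omega_p$, we regard $Z$ as a subset of $\mathbb R^{p-1}$. It contains the interior of the weight simplex. For $\omega\in Z$, the function $\sum_i\omega_if_i$ has a unique minimizer $x(\omega)$ on $G$. For rational $\omega$, this point can be computed exactly in polynomial time [15].

**Lemma 1** *We have $E=\{x(\omega)\mid\omega\in Z\}$.*

**Proof:** A unique minimizer of a nonnegative weighted sum is efficient. Conversely, let $x$ be efficient. Then there is no feasible direction $h$ at $x$ with $\nabla f_i(x)^Th<0$ for all strictly convex criteria and $\nabla f_i(x)^Th\le0$ for all linear ones. Motzkin's transposition theorem gives an $\omega\in Z$ such that $\sum_i\omega_i\nabla f_i(x)^Th\ge0$ for all feasible directions $h$. Hence $x=x(\omega)$. □

An index set $B$ is an *efficient support* if $B=\{j\mid x_j>0\}$ for some $x\in E$. For such a set, let $x^B(\omega)$ be the minimizer of $\sum_i\omega_if_i$ on the affine space
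$$\{x\mid Ax=b,\ x_j=0\text{ for }j\notin B\}.\tag{1}$$
Define
$$g^B(\omega):=Q(\omega)x^B(\omega)+c(\omega),\qquad H_B:=\{h\mid Ah=0,\ h_j\ge0\text{ for }j\notin B\},$$
and the *region*
$$Z_B:=\{\omega\in Z\mid x^B(\omega)\ge0,\ g^B(\omega)^Th\ge0\text{ for all }h\in H_B\}.$$
By Farkas' lemma, the last condition says that there is a $\lambda$ for which
$$g^B(\omega)-A^T\lambda\ \text{ is zero on }B\text{ and nonnegative outside }B.\tag{2}$$
Membership in $Z_B$ can therefore be tested by linear programming.

**Lemma 2** *Let $B$ be an efficient support.*

1. *There is a polynomial $\Delta_B$, positive on $Z$, such that the components of $\Delta_Bx^B$ and $\Delta_Bg^B$ are polynomials of degree at most $n+1$. They can be computed in time polynomial in $L$.*
2. *The region $Z_B$ is closed relative to $Z$, and $x(\omega)=x^B(\omega)$ on $Z_B$. If $x(\omega)$ has support $B$, then $\omega\in Z_B$.*

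**Proof:** By Gaussian elimination, write (1) as $\bar x+\operatorname{range}V$, where $V$ has full column rank. Then
$$x^B(\omega)=\bar x-V\big(V^TQ(\omega)V\big)^{-1}V^T\big(Q(\omega)\bar x+c(\omega)\big).\tag{3}$$
Take $\Delta_B:=\det(V^TQ(\omega)V)$, or $\Delta_B:=1$ if (1) is a point. Since $p$ is fixed, the polynomials can be found by interpolation.

Closedness follows from continuity. For $\omega\in Z_B$, the point $x^B(\omega)$ is feasible and $G-x^B(\omega)\subseteq H_B$, so it is optimal. Finally, suppose that $x(\omega)$ has support $B$. Then it is a local, hence global, minimizer on (1), and $H_B$ is its cone of feasible directions. This gives $\omega\in Z_B$. □

### 2.3 The Size of the Output

A family $\mathcal B$ of efficient supports is *complete* if the regions $Z_B$, $B\in\mathcal B$, cover $Z$. In this case
$$E=\bigcup_{B\in\mathcal B}x^B(Z_B),$$
and $x(\omega)$ is simply the best feasible point among the values of the explicit rational maps $x^B$, $B\in\mathcal B$. By *computing the efficient set* we mean finding a complete family.

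Let $S$ be the number of all efficient supports. A complete family has at most $S$ members. Conversely, $S$ is small whenever $E$ has a short description of one of the usual kinds. If $E$ is a union of $k$ simplices of dimension at most $p-1$, then $S\le2^pk$, because the support is constant on the relative interior of each face. If $E$ is a union of $k$ rational arcs of degree at most $d$, then $S\le k(nd+1)$, because on each arc a coordinate vanishes identically or at most $d$ times.

An algorithm is *output-polynomial* if its running time is polynomial in $L$ and $S$.

## 3 The Covering Algorithm

### 3.1 The Algorithm

All our upper bounds come from one scheme.

**Algorithm Cover**

(S0) Set $\mathcal B:=\emptyset$.

(S1) If $\mathcal B$ is complete, stop. Otherwise, find a rational $\omega\in Z$ that lies in no region $Z_B$, $B\in\mathcal B$.

(S2) Compute $x(\omega)$, add its support to $\mathcal B$, and go to (S1).

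By Lemma 2, each execution of (S2) adds a new efficient support. The algorithm therefore stops after at most $S+1$ executions of (S1). Only index sets are carried from one pass to the next, so encoding lengths do not accumulate. The whole difficulty lies in step (S1).

### 3.2 Proportional Hessians

For a single parameter, the following argument is close to the optimal partition approach of Berkelaar, Roos & Terlaky [4].

**Lemma 3** *If the Hessians are proportional, step (S1) can be executed in time polynomial in $L$ and $|\mathcal B|$.*

**Proof:** We have $Q(\omega)=a(\omega)Q_1$ with a linear form $a$ that is positive on $Z$. By (3), both $a(\omega)x^B(\omega)$ and $g^B(\omega)$ are linear in $\omega$. Hence (2) and $a(\omega)x^B(\omega)\ge0$ define a polytope $\bar Z_B$ in the closed weight simplex, given as the projection of an explicit polyhedron. It satisfies $\bar Z_B\cap Z=Z_B$.

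For $j\in B$, the form $a(\omega)x_j^B(\omega)$ does not vanish identically, since $B$ is an efficient support. The zero sets of these forms, for all $B\in\mathcal B$ and $j\in B$, cut the interior of the simplex into open convex cells. As $p$ is fixed, the cells and their vertices can be listed in polynomial time. If a point $\omega$ of a cell lies in $Z_B$, then $x(\omega)$ has support exactly $B$. Thus *the regions of $\mathcal B$ are pairwise disjoint within each cell*.

For each cell, let $\omega^0$ be the average of its vertices. For each vertex $\omega^1$ and each $B\in\mathcal B$, compute the closed interval $\bar Z_B\cap[\omega^0,\omega^1]$ by linear programming. If these intervals leave a gap on some segment, return the midpoint of the gap. It lies in the cell, and hence in $Z$.

Suppose that there is no gap. Each half-open segment $[\omega^0,\omega^1[$ is then covered by finitely many disjoint, relatively closed sets. Being connected, it lies in the one region $Z_B$ that contains $\omega^0$. So $\bar Z_B$ contains all vertices of the cell, and by convexity its closure. The closures of the cells cover the simplex, and therefore $\mathcal B$ is complete. □

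### 3.3 Test Sets

For general Hessians, the regions need not be convex. We use the following standard facts from real algebraic geometry [2, 23].

> Let $s$ nonzero rational polynomials of degree at most $d$ in a fixed number of variables be given. The number of sign vectors in $\{+,-\}^s$ that they attain is polynomial in $s$ and $d$. A rational point for each of these sign vectors can be computed in time polynomial in $s$, $d$, and the encoding length of the coefficients.

A finite set $\mathcal T_B\subseteq H_B$ of rational vectors is a *test set* for $B$ if the following holds for all $\omega\in Z$ outside a nowhere dense set: if $g^B(\omega)^Th<0$ for some $h\in H_B$, then this is so for some $h\in\mathcal T_B$.

**Lemma 4** *Given test sets for all $B\in\mathcal B$, step (S1) can be executed in time polynomial in $L$, $|\mathcal B|$, and their total encoding length.*

**Proof:** The *polynomials of $B$* are the components of $\Delta_Bx^B$ and the functions $\Delta_B(g^B)^Th$ with $h\in\mathcal T_B$. If one of them is negative at $\omega\in Z$, then $\omega\notin Z_B$.

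Collect the nonzero polynomials of all $B\in\mathcal B$, together with $\omega_1,\dots,\omega_p$, and compute a rational point for each strict sign vector. Test these points for membership in $Z$ and in the regions.

If $\mathcal B$ is not complete, the uncovered part of $Z$ contains a nonempty open set, by Lemma 2. Choose a point $\omega^*$ in it that avoids the exceptional sets of the test sets and the zeros of all collected polynomials. At $\omega^*$ all weights are positive, and every $B\in\mathcal B$ has a negative polynomial. The computed point with the same sign vector is therefore uncovered, too. □

Now let $A$ be the node–arc incidence matrix of a directed graph, with parallel arcs allowed. We then speak of a *network problem*. The count in the next proof goes back to Gusfield [12] for one linear parameter. Counting sign patterns round by round is the method of Mulmuley [19].

**Lemma 5** *For a network problem, a test set for any efficient support $B$ can be computed in time $n^{O(\log n)}\operatorname{poly}(L)$.*

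**Proof:** After deleting isolated nodes, there are at most $2n$ nodes. Form the residual graph: each arc $j$ gets length $\Delta_B(\omega)g_j^B(\omega)$, and each $j\in B$ also gets a reverse arc of opposite length. The signed incidence vector of any closed walk lies in $H_B$, and by flow decomposition the directed cycles generate $H_B$. So we have to detect negative cycles.

A *table of order $k$* assigns to each ordered pair of nodes a walk between them with at most $2^k$ arcs, whenever one exists. The empty walk is allowed. The table is *valid at $\omega$* if each entry is shortest among such walks.

The entries of a valid table of order $0$ can be selected from the single arcs and the empty walks. Given a valid table of order $k$, the entries of a valid table of order $k+1$ can be selected from the concatenations of two of its entries. In either case there are $n^{O(1)}$ candidates, whose lengths are polynomials of degree at most $n+1$.

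List all strict sign vectors of the nonzero differences of these polynomials. Each sign vector determines a selection, where ties between identical polynomials are broken by a fixed rule. This yields $n^{O(1)}$ tables of order $0$, and $n^{O(1)}$ successors of each table.

After $\lceil\log_2(2n)\rceil$ rounds we have $n^{O(\log n)}$ tables. By induction, one of them is valid at each $\omega$ outside the zero sets of the finitely many nonzero polynomials used. If there is a negative cycle at such an $\omega$, then a diagonal entry of the valid table has negative length. The incidence vectors of all diagonal entries therefore form a test set. □

### 3.4 Complexity

Call an efficient point with support $B$ *nondegenerate* if the columns of $A$ indexed by $B$ span the column space of $A$.

**Theorem 6** *Under the assumptions of Section 2.1, Algorithm Cover can be implemented to find a complete family in time*

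1. *$\operatorname{poly}(L,S)$ if the Hessians are proportional,*
2. *$\operatorname{poly}(L,S)$ if all efficient points are nondegenerate,*
3. *$n^{O(\log n)}\operatorname{poly}(L,S)$ for network problems.*

**Proof:** Part 1 follows from Lemma 3, and part 3 from Lemmas 4 and 5.

In the situation of part 2, for each $j\notin B$ we can compute a vector $h^j\in\ker A$ that equals $1$ at $j$ and vanishes outside $B\cup\{j\}$. Every $h\in H_B$ is a nonnegative combination of these vectors plus a direction of the affine space (1). Since $g^B(\omega)$ is orthogonal to all such directions, the $h^j$ form a test set, and Lemma 4 applies. □

**Remark 1** In a connected network, a flow is degenerate as soon as one node is incident to no arc with positive flow. Part 2 therefore says little about network problems.

## 4 Nonproportional Hessians

### 4.1 A Criterion for an Efficient Segment

If the Hessians are not proportional, the minimizer can move along a straight line while the gradient moves along a parabola. Optimality then means that this parabola stays inside a polyhedral cone. We shall see that the cone can be prescribed freely.

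Let a cone $K=\{y\in\mathbb R^{n-2}\mid A'y=0,\ y\ge0\}$ and vectors $u,\alpha,\beta$ be given, all with rational data. Put
$$\psi_t(y):=t^2u^Ty+t\,\alpha^Ty+\beta^Ty,$$
and consider the condition
$$\psi_t(y)\ge0\qquad\text{for all }y\in K\text{ and }t\in[0,1].\tag{4}$$
Our main example of nonproportional Hessians is
$$D_1:=\operatorname{diag}(2,1,1,\dots,1),\qquad D_2:=\operatorname{diag}(1,2,1,\dots,1).\tag{5}$$

**Lemma 7** *Let $Q_1,Q_2$ be nonproportional positive definite matrices of order $n$. After a permutation of the variables, one can construct in polynomial time a bicriteria problem with these Hessians, and a segment $\Sigma$, with the following properties.*

1. *If (4) holds, then $E=\Sigma$, and $\{1,2\}$ is the only efficient support.*
2. *If (4) fails, then some efficient point has a support not contained in $\{1,2\}$. In particular, $E\ne\Sigma$, and the family consisting of $\{1,2\}$ alone is not complete.*

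*For the Hessians (5), the variables are $(x_1,x_2,y)\ge0$, the equations are*
$$A'y=0,\qquad x_1+x_2+u^Ty=4,\tag{6}$$
*and $\Sigma$ joins $(2,2,0)$ to $(3,1,0)$.*

**Proof:** If all corresponding $2\times2$ principal submatrices of $Q_1$ and $Q_2$ were proportional, the positive diagonal entries would force a common factor. We may thus assume that the leading $2\times2$ submatrices $P_1,P_2$ are not proportional.

The quadratic form $v\mapsto\det(P_1v,P_2v)$ on $\mathbb R^2$ is nonzero, since otherwise every $v\neq0$ would be an eigenvector of $P_1^{-1}P_2$. Let $v$ be the first of $(1,-1)$, $(1,0)$, $(0,1)$ at which the form does not vanish, and extend $v$ by zeros. Define
$$\kappa:=\frac{v^TQ_1v}{v^TQ_2v},\qquad w:=(Q_1-\kappa Q_2)v.$$
Then $w^Tv=0$ and $(w_1,w_2)\ne0$. Put $x^0:=(2,2,0,\dots,0)$, $x^t:=x^0+tv$, and $\Sigma:=\{x^t\mid0\le t\le1\}$. The feasible set is
$$G:=\{x=(x_1,x_2,y)\ge0\mid A'y=0,\ w^T(x-x^0)+u^Ty=0\}.$$
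It contains $\Sigma$. With $\hat\alpha:=(0,0,\alpha)$ and $\hat\beta:=(0,0,\beta)$, choose $c_1,c_2$ such that
$$\nabla f_1(x^0)=\hat\beta,\qquad\kappa\nabla f_2(x^0)=\hat\alpha+\hat\beta-Q_1v.$$

Up to positive factors, the weighted sums of the criteria are the functions $F_t:=(1-t)f_1+t\kappa f_2$ with $t\in[0,1]$. A direct computation gives $\nabla F_t(x^t)=\hat\beta+t\hat\alpha-t^2w$. Consequently,
$$\nabla F_t(x^t)^T(x-x^t)=\psi_t(y)\qquad\text{for all }x=(x_1,x_2,y)\in G.\tag{7}$$

If (4) holds, then $x^t$ minimizes $F_t$ on $G$ for every $t$, and part 1 follows from Lemma 1.

Suppose instead that $\psi_t(y)<0$ for some $y\in K$ and $t\in[0,1]$. Since $(w_1,w_2)\ne0$, a small positive multiple of $y$ extends to a point of $G$. By (7), the point $x^t$ does not minimize $F_t$ on $G$, although it does so on $G\cap\{y=0\}$. The minimizer on $G$ therefore has $y\ne0$, which proves part 2.

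For the Hessians (5), we obtain $v=(1,-1,0,\dots,0)$, $\kappa=1$, and $w=(1,1,0,\dots,0)$. This gives (6). □

**Remark 2** Suppose that an algorithm always finds a complete family and obeys a given time bound on instances with $S=1$. It then decides (4) within that bound: run it on the problem of Lemma 7, interrupt it when the time is up, and accept if and only if it has returned the single set $\{1,2\}$. The same argument applies to any other output format in which equality with a given segment can be checked in polynomial time.

### 4.2 Complexity

Testing (4) amounts to minimizing a quadratic function with one negative eigenvalue. That problem is NP-hard by a theorem of Pardalos & Vavasis [22]. We use geometrically decreasing coefficients as in [22] and Matsui [17], arranged so that only difference constraints are needed.

**Theorem 8** *Let a simple graph on $N\ge3$ nodes, an integer $k\ge1$, and any two nonproportional positive definite rational matrices of order $n\ge4N^2$ be given. In polynomial time one can construct a bicriteria problem with these Hessians, and a segment $\Sigma$, such that $E=\Sigma$ if and only if the graph has no cut with at least $k$ edges. In that case $S=1$. For the Hessians (5), the constraint matrix is totally unimodular.*

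*Hence, even for the Hessians (5) and totally unimodular constraints, it is coNP-hard to decide whether $E$ is a given segment, and there is no output-polynomial algorithm unless P = NP.*

**Proof:** Take nonnegative variables $y_0$, $z_i$, $\bar z_i$, and $s_{ij}$, where $i,j\in\{1,\dots,N\}$ and $i\ne j$, subject to
$$z_i\le y_0,\qquad\bar z_i\le y_0,\qquad s_{ij}\le z_i,\qquad s_{ij}\le\bar z_j.$$
With slack variables, this takes $3N^2+N+1\le n-2$ variables. Fix any remaining variables at zero, and call the resulting cone $K$. Its matrix is totally unimodular. The section $y_0=1$ is a polytope with 0/1 vertices, and these vertices generate $K$.

We set $u^Ty:=y_0$ and define $\psi_t$ on this section. Constant terms are understood as multiples of $y_0$. Write $z_i':=1-\bar z_i$ and
$$a:=\sum_i4^{-i}z_i,\qquad a':=\sum_i4^{-i}z_i',\qquad\theta:=\frac{a+a'}2,$$
$$\eta:=\sum_{i\ne j}4^{-i-j}(z_i-s_{ij})+\frac12\sum_i16^{-i}(z_i+z_i').$$
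Let $\sigma$ be the sum of the $s_{ij}$ over all ordered pairs of adjacent nodes. With $\varepsilon:=16^{-N}/(18N^2)$, define
$$\psi_t:=t^2-2t\theta+\eta+\varepsilon(k-1-\sigma)=(t-\theta)^2+(\eta-\theta^2)+\varepsilon(k-1-\sigma).$$

Consider a vertex, and put $e_i:=z_i-z_i'\in\{0,\pm1\}$. We have $s_{ij}\le z_i\bar z_j$ and $\theta^2=aa'+(a-a')^2/4$. It follows that
$$\eta-\theta^2\ \ge\ \frac12\sum_i16^{-i}e_i^2-\frac14\Big(\sum_i4^{-i}e_i\Big)^2,\tag{8}$$
with equality if $s_{ij}=z_i\bar z_j$ for all $i\ne j$.

If $e\ne0$ and $i$ is the first index with $e_i\ne0$, the right-hand side of (8) is at least
$$16^{-i}\Big(\frac12-\frac49\Big)\ge\varepsilon N^2\ge\varepsilon\sigma.$$
In this case $\psi_t\ge0$ for all $t$.

If $e=0$, then $\eta\ge\theta^2$, and $\sigma$ is at most the size of the cut defined by $z$. So (4) holds if all cuts have fewer than $k$ edges.

Conversely, let $z$ define a cut with at least $k$ edges. Choose $\bar z_i=1-z_i$, $s_{ij}=z_i\bar z_j$, and $t=\theta\in[0,1]$. Then $\psi_t\le-\varepsilon$, and (4) fails.

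Now apply Lemma 7 and Remark 2, and use that MAX CUT is NP-complete. Passing from $A'$ to (6) adds a unit row and two unit columns, which preserves total unimodularity. □

**Remark 3** For the Hessians (5) and these constraints, each single scalarized problem is solvable in strongly polynomial time, by the theorem of Cui, Li & Miao [8] on separable convex quadratic programs with $\{0,\pm1\}$ constraint matrices. The hard part is to certify that no weight has been overlooked.

## 5 The Lower Bound for Networks

### 5.1 The Basic Idea

If $K$ is the cone of source–sink flows in an acyclic graph, then (4) compares the lengths of all paths with a parabola. We want a path to represent a truth assignment, written as a sequence of $r$ digits. The nodes of a small graph cannot remember all these digits. A path must therefore choose each digit many times, and nothing in the graph forces these choices to agree.

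We enforce agreement through the arc lengths. A path that always chooses the digits $d_1,\dots,d_r$ will have length exactly
$$\Big(t-\sum_k\xi^kd_k\Big)^2$$
for a small $\xi>0$. The length of every other path will be bounded away from zero, uniformly in $t$.

The obstacle is that the square contains products of different digits. We produce them with a single integer register $R$. A subroutine contributes $R$ times the residual $t-\sum_{i<k}\xi^id_i$. If it is called before and after $d_k$ is added to $R$, the difference of the two contributions is $d_k$ times the residual, whatever the register held before.

A threefold recursion of this kind appears in the proof by Mulmuley & Shah [20] of Carstensen's theorem [6] that a parametric shortest path can change $n^{\Omega(\log n)}$ times. Computing with registers of unknown content is an idea of Ben-Or & Cleve [3]. A large number of breakpoints does not by itself give a lower bound for arbitrary algorithms. What we add is that all consistent paths touch one and the same parabola, while all others stay away from it. This allows us to encode a formula.

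### 5.2 The Construction

Let positive integers $r,\ell,M$ be given, and put
$$q:=2^\ell,\qquad T:=M3^r,\qquad\xi:=\frac1{128\,T^2q^2},\qquad\gamma:=\frac{\xi^{2r}}{4T}.\tag{9}$$
Define words over the letters $0,\pm1,\dots,\pm r$ by
$$W_0:=(0),\qquad W_k:=W_{k-1}\,(+k)\,W_{k-1}\,(-k)\,W_{k-1}.$$
Let $W$ consist of $M$ copies of $W_r$. The $M3^{r-k}$ copies of $W_k$ arising in this recursion are the *$k$-blocks*. For $k\ge1$, the letters $\pm k$ are said to have *level* $k$. The word $W$ has fewer than $2T$ letters, and fewer than $T$ of them are nonzero.

A *run* assigns a digit from $\{0,\dots,q-1\}$ to each occurrence of a nonzero letter. It is *consistent* if all letters of the same level carry the same digit. While $W$ is read, a register starts at $0$ and changes by $\pm d$ at a letter $\pm k$ with digit $d$. Its absolute value never exceeds $Tq$.

Given a run and $t\in\mathbb R$, we attach two numbers $C$ and $\Lambda$ to each block. For a $0$-block entered with register value $R$, let
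$$C:=t^2,\qquad\Lambda:=Rt.$$
For a $k$-block with $k\ge1$, let $(C_i,\Lambda_i)$, $i=1,2,3$, belong to its three $(k-1)$-blocks. Let $d$ and $d'$ be the digits at its letters $+k$ and $-k$, and let $R'$ be the register value just before the letter $+k$. Define
$$\begin{aligned}C&:=\tfrac13(C_1+C_2+C_3)+\xi^k(\Lambda_1-2\Lambda_2+\Lambda_3)+\tfrac12\xi^{2k}(d^2+d'^2),\\ \Lambda&:=\Lambda_1-\xi^kR'd.\end{aligned}\tag{10}$$
Let $\bar C_k$ be the average of $C$ over all $k$-blocks. The *length* of the run is $\bar C_r$.

**Lemma 9** *For every real $t$, the following statements hold.*

1. *The consistent run with digits $d_1,\dots,d_r$ has length $\big(t-\sum_{k=1}^r\xi^kd_k\big)^2$.*
2. *Every inconsistent run has length at least $\gamma$.*

**Proof:** Suppose that the run is consistent on the levels $1,\dots,k$, with digits $d_1,\dots,d_k$, and put $\rho_k:=t-\sum_{i\le k}\xi^id_i$. We claim that every $k$-block entered with register value $R$ is also left with value $R$, and satisfies
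$$C=\rho_k^2,\qquad\Lambda=R\rho_k.\tag{11}$$

This is clear for $k=0$. Assume the claim for $k-1$, write $\rho:=\rho_{k-1}$, and consider a $k$-block with arbitrary digits $d,d'$ on level $k$. Then $R'=R$ and
$$\Lambda_1=R\rho,\qquad\Lambda_2=(R+d)\rho,\qquad\Lambda_3=(R+d-d')\rho.$$
Hence $\Lambda_1-2\Lambda_2+\Lambda_3=-(d+d')\rho$, and (10) gives
$$C=\tfrac12(\rho-\xi^kd)^2+\tfrac12(\rho-\xi^kd')^2,\qquad\Lambda=R(\rho-\xi^kd).\tag{12}$$
For $d=d'=d_k$, the register is restored and (11) follows. The case $k=r$ proves part 1.

Now consider an inconsistent run. Let $j$ be the lowest level on which two digits differ, and put $\rho:=\rho_{j-1}$. Formula (12) applies to all $j$-blocks. Thus $\bar C_j$ is the average of $(\rho-\xi^jd)^2$ over the fewer than $T$ letters of level $j$, where $d$ is the digit at the letter.

Next we bound the effect of the higher levels. By (10), the value $\Lambda$ of a $k$-block with $k\ge j$ equals that of its first $(j-1)$-block, minus one term $\xi^iR'd$ for each $i=j,\dots,k$. By (11) and the bound on the register,
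$$|\Lambda|\le\Theta:=Tq\,(|\rho|+2q\xi^j).$$
Averaging the first line of (10) gives $\bar C_k\ge\bar C_{k-1}-4\xi^k\Theta$ for $k>j$. Therefore
$$\bar C_r\ge\bar C_j-8\xi^{j+1}\Theta.\tag{13}$$

*Case 1: $|\rho|\le2q\xi^j$.* Two different digits $d,d'$ satisfy
$$(\rho-\xi^jd)^2+(\rho-\xi^jd')^2\ge\tfrac12\xi^{2j},$$
so $\bar C_j\ge\xi^{2j}/(2T)$. On the other hand, (9) gives
$$8\xi^{j+1}\Theta\le32\,Tq^2\xi^{2j+1}=\frac{\xi^{2j}}{4T}.$$
By (13), $\bar C_r\ge\xi^{2j}/(4T)\ge\gamma$.

*Case 2: $|\rho|>2q\xi^j$.* Now $|\rho-\xi^jd|\ge|\rho|/2$ for every digit $d$, so $\bar C_j\ge\rho^2/4$. Moreover,
$$8\xi^{j+1}\Theta\le16\,Tq\,\xi^{j+1}|\rho|\le8T\xi\rho^2\le\frac{\rho^2}8.$$
By (13), $\bar C_r\ge\rho^2/8\ge\xi^{2j}/2\ge\gamma$. □

We now turn runs into paths.

**Lemma 10** *Let $\Phi$ be a formula in conjunctive normal form with $r\ell$ variables and $M$ clauses. In time polynomial in $Tq$, one can construct an acyclic graph with a source and a sink, and arc lengths that are affine functions of $t$, with the following properties. All source–sink paths have the same number of arcs. Writing $\lambda_P(t)$ for the length of such a path $P$, one of two alternatives holds for each $P$:*

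1. *$t^2+\lambda_P(t)=(t-\theta_P)^2$ for all real $t$, with some $\theta_P\in[0,1]$;*
2. *$t^2+\lambda_P(t)\ge\gamma$ for all real $t$.*

*A path of the first kind exists if and only if $\Phi$ is satisfiable.*

**Proof:** The recursion (10) is linear, and its coefficients do not depend on the run. Unrolling it, the length of a run becomes $t^2$ plus one term for each letter. The term of a letter $0$ is a multiple of $Rt$. The term of a nonzero letter is a linear combination of $Rd$ and $d^2$. Here $R$ is the register value before the letter, and $d$ is its digit. The coefficients depend only on the position in $W$. They can be computed in polynomial time and have the common denominator $2T\xi^{-2r}$.

Divide the variables of $\Phi$ into $r$ groups of size $\ell$. A digit on level $k$ is read as an assignment to group $k$. It *satisfies* a clause if it makes one of its literals true.

A node of the graph consists of a position in $W$, a register value in $\{-Tq,\dots,Tq\}$, and a flag in $\{0,1\}$. The source is the initial position, with register and flag equal to zero. All nodes at the final position are merged into the sink. The arcs are as follows.

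- Before a nonzero letter, a node has one outgoing arc for each digit that keeps the register in range. The arc updates the register. In the $i$-th $r$-block, it sets the flag to $1$ if the digit satisfies clause $i$, and leaves the flag unchanged otherwise.
- Before a letter $0$, a node has one outgoing arc, which changes neither register nor flag. The exception is the last letter of an $r$-block. There the arc exists only if the flag is $1$, and it resets the flag to $0$.

Each arc gets the term of its letter as its length. There are at most $12T^2q^2$ arcs.

The source–sink paths correspond to the runs in which, for every $i$, some digit in the $i$-th $r$-block satisfies clause $i$. The length of such a run is $t^2+\lambda_P(t)$. Every $r$-block contains all levels, so a consistent run has this property exactly if its digits form a satisfying assignment. Finally, $0\le\sum_k\xi^kd_k\le2q\xi\le1$. Lemma 9 now gives the result. □

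### 5.3 Complexity

The Exponential Time Hypothesis [14] states that, for some $c_0>0$, satisfiability of 3-CNF formulas with $N$ variables cannot be decided in time $O(2^{c_0N})$.

**Theorem 11** *Consider bicriteria network problems on acyclic graphs, with one source, one sink, and the Hessians (5).*

1. *Under ETH, there is a $c>0$ such that no algorithm decides in time $O(L^{c\log L})$ whether $E$ is a given segment. Nor can an algorithm that computes complete families obey this bound on all instances with $S=1$. In particular, the factor $n^{O(\log n)}$ in Theorem 6 cannot be replaced by $n^{o(\log n)}$.*
2. *If there is an output-polynomial algorithm, then the existence of a $k$-clique in a graph with $N$ nodes can be decided in time $2^{O(k)}N^{O(1)}$. In particular, FPT = W[1].*

**Proof:** Given $\Phi$, take the graph of Lemma 10. Let $K$ be the cone of nonnegative flows that are conserved at all nodes except source and sink, and let $u^Ty$ be the flow leaving the source. With $\lambda_e(t)$ the length of arc $e$, set
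$$\psi_t(y):=(t^2-\gamma)\,u^Ty+\sum_e\lambda_e(t)y_e.\tag{14}$$
Since the graph is acyclic, $K$ is generated by the incidence vectors of source–sink paths. By Lemma 10, condition (4) holds if and only if $\Phi$ is unsatisfiable.

Apply Lemma 7 with the Hessians (5), and regard $x_1,x_2$ as flows on two new arcs from the source to the sink. The equations (6) then describe the flows of value $4$. After adding the redundant equation at the sink, we have a network problem whose length $L$ is polynomial in $Tq$. Its efficient set is $\Sigma$, with $S=1$, if $\Phi$ is unsatisfiable, and it differs from $\Sigma$ otherwise.

For part 1, let $\Phi$ be a 3-CNF formula with $N$ variables. We may assume $M=O(N^3)$. Choose $r=\ell=\lceil\sqrt N\,\rceil$, adding dummy variables if necessary. Then
$$L=2^{O(\sqrt N)},\qquad1/\gamma=2^{O(N)}.\tag{15}$$
Hence $L^{c\log L}\le2^{O(cN)}$. For small $c$, either algorithm would contradict ETH; for the second one we use Remark 2.

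For part 2, let $k\geq2$. Add isolated nodes until the graph has $q=2^\ell\le2N$ nodes, and take $r=k$. Each group of variables names a node. For each pair of groups and each pair of equal or nonadjacent nodes, one clause forbids that choice. The resulting formula has $M\le k^2q^2$ clauses and is satisfiable exactly if there is a $k$-clique. Now $L=2^{O(k)}N^{O(1)}$, and Remark 2 applies again. □

## 6 Two Applications

### 6.1 Adaptive Approximation

The purpose of refining the weights adaptively, as in [13], is to spend effort only where the efficient set requires it. If computed points may be joined by line segments, one might hope that a straight efficient set costs little more than its two endpoints. Under ETH, no method with a guaranteed accuracy achieves this.

**Corollary 12** *Under ETH, there is a $c>0$ such that no algorithm has both of the following properties.*

1. *For every problem of the class in Theorem 11 and every rational $\delta\in\,]0,1[$, it returns the rational vertices of a polygonal line within Hausdorff distance $\delta$ of $E$.*
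2. *Whenever $E$ is a segment, it stops within $\operatorname{poly}(L)\,\delta^{-c}$ steps.*

**Proof:** Use the problems from part 1 of Theorem 11, with the notation of Lemma 7. Suppose that $\Phi$ is satisfiable. By (14), there are a $t\in[0,1]$ and a path vector $y$ with $\psi_t(y)=-\gamma$. Let $x^*\in E$ minimize $F_t$. We show that
$$\operatorname{dist}(x^*,\Sigma)\ge\frac\gamma{2\sqrt n}.\tag{16}$$

If $x_1^*=0$ or $x_2^*=0$, the distance is at least $1$. Otherwise, $h:=(-1,0,y)$ and $\pm v$ are feasible directions at $x^*$. By (7), we have $\nabla F_t(x^t)^Th=-\gamma$ and $\nabla F_t(x^t)^Tv=0$. Let $Q$ be the Hessian of $F_t$, whose eigenvalues lie in $[1,2]$, and put $z:=x^*-x^t$. Optimality of $x^*$ gives
$$z^TQh\ge\gamma,\qquad z^TQv=0.$$
Since $h^TQh\le2n$, the Cauchy–Schwarz inequality yields $z^TQz\ge\gamma^2/(2n)$. For every real $s$, therefore,
$$\|z-sv\|_2^2\ge\tfrac12(z-sv)^TQ(z-sv)\ge\tfrac12z^TQz\ge\frac{\gamma^2}{4n}.$$
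This proves (16).

Run the algorithm with $\delta:=\gamma/(5n)$ for the number of steps in property 2. If $\Phi$ is unsatisfiable, it stops, and all returned vertices lie within $\delta$ of $\Sigma$. If $\Phi$ is satisfiable, this cannot happen. Indeed, the whole polygonal line would then lie within $\delta$ of $\Sigma$, and $E$ within $2\delta$, contrary to (16). By (15), we have decided satisfiability in time $2^{O(\sqrt N)+O(cN)}$. For small $c$, this contradicts ETH. □

### 6.2 Stochastic Shortest Paths

Let each arc $e$ of a directed graph have a positive mean $\mu_e$ and a positive variance $\nu_e$. The *mean–standard deviation path problem* asks whether some source–sink path $P$ satisfies
$$\sum_{e\in P}\mu_e+\Big(\sum_{e\in P}\nu_e\Big)^{1/2}\le\tau\tag{17}$$
for a given deadline $\tau$. For independent normally distributed travel times, this asks for a path that meets the deadline with a prescribed probability. Nikolova, Kelner, Brand & Mitzenmacher [21] solve such problems by listing the $n^{O(\log n)}$ extreme points of the mean–variance frontier.

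**Corollary 13** *Under ETH, there is a $c>0$ such that the mean–standard deviation path problem cannot be solved in time $O(L^{c\log L})$, even on acyclic graphs. Here $L$ is the length of its input.*

**Proof:** Take the graph of Lemma 10 with the parameters leading to (15). Write its arc lengths as $\eta_e-2t\theta_e$, and let $\eta_P,\theta_P$ be the sums along a path $P$. Minimizing $t^2+\lambda_P(t)$ over all real $t$ gives $\eta_P-\theta_P^2$. This number is zero for paths of the first kind and at least $\gamma$ for all others.

Let $m$ be the number of letters of $W$, which is the number of arcs of every source–sink path. Choose an integer $U>m\max_e|\theta_e|$, of polynomial encoding length, so large that all the numbers
$$\mu_e:=\frac Um-\theta_e,\qquad\nu_e:=\eta_e+2U\theta_e+\frac{U^2}m$$
are positive. The left-hand side of (17) then equals
$$U-\theta_P+\sqrt{(U+\theta_P)^2+\eta_P-\theta_P^2}.$$
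Since $U+\theta_P>0$, this is $2U$ for paths of the first kind and larger for all others. With $\tau:=2U$, condition (17) can thus be met if and only if $\Phi$ is satisfiable. The input has length $2^{O(\sqrt N)}$, and the claim follows as in Theorem 11. □
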